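# Asymptotic Distribution of the Pearson Correlation between Two Independent Random Fields without Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the asymptotic distribution of the sample Pearson correlation between two independent, jointly ergodic lattice fields with finite variances. No mixing rate, association, linear structure or higher moment is assumed. Whenever Bartlett's variance, the integral of the product of the spectral densities, is finite, the normalized correlation splits into a Gaussian term and two remainders that are asymptotically independent of it. One remainder comes from the zero-entropy components of the fields. The other is asymptotically a bilinear form of negligible rank, and its variance is the excess of Dutilleul's approximation over Bartlett's variance.

Suppose that one field has completely positive entropy, as do all functions of i.i.d. noise, extremal Gibbs fields and $(BL,\theta)$ fields. Asymptotic normality then follows from a condition on the covariances alone, and this condition is necessary for Gaussian fields. Square-summable autocorrelations suffice. If both fields have completely positive entropy and Bartlett's variance is infinite, the normalized correlation diverges. Finally, we prove consistency of three variance estimators, including the one used in the modified $t$-test.

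## 1 Introduction

Two maps or time series are often compared by testing their Pearson correlation $\hat\rho$ under the null hypothesis of independence. Following Bartlett (1935), one treats $\sqrt N\hat\rho$, computed from $N$ grid points, as normal with variance $\sum_k\rho_{xx,k}\rho_{yy,k}$, the sum of products of the two autocorrelations. This approximation underlies effective sample size methods, including the modified $t$-test of Clifford et al. (1989) and Dutilleul (1993).

Existing justifications restrict the form or the strength of the dependence. For time series, Hannan (1976) showed that square-integrable spectra are necessary and sufficient for asymptotic normality of the serial covariances, provided that the innovations behave like independent variables up to fourth moments. Giraitis and Surgailis (1990) treated linear processes with long memory, and Betken and Dehling (2021) treated functions of Gaussian series. Bhattacharya et al. (2025) proved asymptotic normality for lattice Ising models above the critical temperature.

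Our starting point is Qin, Schwartzman and Davenport (2026). Their Corollary 3 and Proposition 4 give Bartlett's limit for independent $(BL,\theta)$ fields with finite fourth moments, one of which is positively or negatively associated. Such fields have summable covariances. They leave open the consistency of their variance estimators and of the modified $t$-test.

For a sample mean, a quantitative dependence condition cannot simply be dropped, since the central limit theorem (CLT) can fail for an uncorrelated, strongly mixing series (Herrndorf, 1983). Fourier transforms at almost every frequency, however, obey a CLT under qualitative conditions (Peligrad and Wu, 2010; Peligrad and Zhang, 2019). Björklund (2026) connects such Fourier CLTs for random measures with completely positive entropy and gives a zero-entropy counterexample. These results are the closest in spirit to ours. To our knowledge, the null distribution of $\hat\rho$ has not been described for general ergodic fields.

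This paper makes four contributions. First, we decompose $\sqrt N\hat\rho$ for every independent, jointly ergodic pair with finite Bartlett variance (Theorem 1). The decomposition shows that there are only two obstructions to Bartlett's approximation, and examples show that both occur.

Second, we determine what happens when a field has completely positive entropy. The first obstruction then disappears, and the second is controlled by the covariances. Even when the second is present, every limit law has Bartlett's normal law as a convolution factor. For two such fields with the same autocorrelation, $\sqrt N\hat\rho$ is asymptotically normal if the autocorrelation is square summable, and it diverges otherwise.

Third, we verify the entropy condition for standard classes of fields. This removes association and fourth moments from the result of Qin et al. and covers Ising models at every temperature.

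Finally, we prove that their variance estimator for independent fields is consistent, and that the modified $t$-test on rectangles has its nominal asymptotic level.

Section 2 gives the notation, the tools and the assumptions. Section 3 states the main results, Section 4 gives sufficient conditions, and Section 5 treats variance estimation. Sections 6 and 7 contain examples and a discussion. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $X$ and $Y$ be real strictly stationary fields on $\mathbb Z^d$ with autocorrelations $\rho_{xx,k}$ and $\rho_{yy,k}$. Since $\hat\rho$ is invariant under changes of location and scale, we take both to have mean $0$ and variance $1$. They are observed on a finite set $U_n$ with $N=|U_n|$ points. Its boundary $\delta U_n$ consists of the points at sup-norm distance $1$ from $U_n$. We put
$$A(k)=\{s\in U_n:s+k\in U_n\},\qquad \phi_n(k)=|A(k)|/N .$$

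Inner products and norms of fields are taken over $U_n$. We write $\Pi$ for the centering matrix, so that $\Pi x=x-\bar x$, and $\Sigma_V$ for the covariance matrix of a field $V$ on $U_n$. Let
$$S_n(x,y)=N^{-1/2}\langle x,y\rangle,\qquad T_n(x,y)=N^{-1/2}\langle \Pi x,y\rangle,\qquad T_n=T_n(X,Y).$$

Integrals over frequencies use normalized Lebesgue measure on $(-\pi,\pi]^d$. We denote by $f_V$ the even density of the absolutely continuous part of the spectral measure of $V$. If there is no singular part, we say that $V$ has a spectral density. Bartlett's variance and Dutilleul's approximation to $\operatorname{Var}\hat\rho$ are
$$\sigma^2=\int f_Xf_Y\in[0,\infty],\qquad V_n^{\mathrm D}=\frac{\operatorname{tr}(\Pi\Sigma_X\Pi\Sigma_Y)}{\operatorname{tr}(\Pi\Sigma_X)\operatorname{tr}(\Pi\Sigma_Y)} .$$

### 2.2 Entropy and the deterministic component

A *factor* of $Y$ is a field $V_s=\varphi((Y_{s+t})_{t\in\mathbb Z^d})$ with $\varphi$ measurable. We write $H$ for Shannon entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information. The entropy rate of a finite-valued factor $\xi$ is the limit of $H(\xi_B)/|B|$ over growing cubes $B$.

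**Definition 1.** The *Pinsker $\sigma$-field* $\mathcal P_Y$ is generated by the finite-valued factors of $Y$ with entropy rate zero. For an integrable factor $V$ of $Y$, put $V_s^\circ=E[V_s\mid\mathcal P_Y]$ and $V^\perp=V-V^\circ$. We call $Y^\circ$ the *deterministic component* of $Y$. The field $Y$ has *completely positive entropy* (CPE) if $\mathcal P_Y$ is trivial.

The fields $Y^\circ$ and $Y^\perp$ are uncorrelated at all lags, so $f_Y=f_{Y^\circ}+f_{Y^\perp}$. A CPE field is mixing in the ergodic-theoretic sense (Rudolph and Weiss, 2000). If it is square integrable, it has a spectral density (Dooley and Golodets, 2002). We also use two known facts about entropy.

**Lemma 1.** *Let $\xi$ be a finite-valued factor of an ergodic field $Y$.*

*(a) The ratio $H(\xi_{U_n}\mid\mathcal P_Y)/|U_n|$ converges to the same limit for all sequences with $|\delta U_n|/|U_n|\to0$.*

*(b) For every $\varepsilon>0$ there is $m$ such that $H(\xi_S\mid\mathcal P_Y)\ge|S|\{H(\xi_0\mid\mathcal P_Y)-\varepsilon\}$ for every finite set $S$ whose points are at least $m$ apart.*

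Part (a) is in Ward and Zhang (1992). Part (b) is Theorem 2.13 of Rudolph and Weiss (2000). To meet its freeness hypothesis, one adjoins an independent i.i.d. field to both $Y$ and $\mathcal P_Y$. The enlarged system is relatively CPE over the enlarged $\sigma$-field by Glasner et al. (2000), as explained in Section 2 of Rudolph and Weiss.

The next lemma says that a small amount of information cannot predict the nondeterministic part of a field.

**Lemma 2.** *Let $V$ be a square-integrable factor of an ergodic field $Y$, with $V^\circ=0$. For every $\varepsilon>0$ there is $C$ such that, for every finite $B$ and every random element $W$,*
$$\sum_{s\in B}E\big(E[V_s\mid W]^2\big)\le\varepsilon|B|+C\,\mathrm I(Y;W).$$

### 2.3 Limit theorems for weighted sums

In this subsection $Y$ is ergodic and $|\delta U_n|/N\to0$. The weights need not be stationary.

**Lemma 3 (Weighted law of large numbers).** *Let $V$ be an integrable factor of $Y$. Let $\{c_{n,s}\}$ be uniformly integrable and independent of $Y$. Then $N^{-1}\sum_{s\in U_n}c_{n,s}V_s^\perp\to0$ in $L^1$.*

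**Proposition 1 (Weighted CLT).** *Let $V$ be a square-integrable factor of $Y$ with $V^\circ=0$, and let $\mathrm I(Y;W_n)=o(N)$. Let $a=a_n\in\mathbb R^{U_n}$ be independent of $(Y,W_n)$. Suppose that:*

- *(W1) $E\langle a,v\rangle^2\le K\|v\|^2$ for all $v$ and $n$, with a constant $K$.*
- *(W2) The variables $a_{n,s}^2$ are uniformly integrable.*
- *(W3) For every $k$, $N^{-1}\sum_{s\in A(k)}a_sa_{s+k}(V_sV_{s+k}-EV_0V_k)\to0$ in $L^1$.*

*Put $v_n=N^{-1}\langle a,\Sigma_Va\rangle$. Then, for every real $t$,*
$$E\big[e^{itS_n(a,V)}\mid a,\mathcal P_Y,W_n\big]-e^{-t^2v_n/2}\xrightarrow{p}0 .$$

If $Y$ is CPE, (W3) follows from (W2) and Lemma 3. The proof uses martingale approximation, an idea due to Gordin (1969). Condition (W1) means that the approximating martingale differences only have to be close to $V$ in mean square per site. Entropy provides such an approximation without any rate.

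### 2.4 Assumptions

**Assumption 1 (Independence and ergodicity).** $X$ and $Y$ are independent, and the pair $(X,Y)$ is strictly stationary and ergodic.

**Assumption 2 (Second moments).** The variances of $X_0$ and $Y_0$ are finite and positive.

**Assumption 3 (Regular growth).** $N\to\infty$ and $|\delta U_n|/N\to0$.

The pair is ergodic whenever one field is ergodic and the other is CPE. Under Assumptions 1–3, the mean ergodic theorem gives
$$\sqrt N\hat\rho=\{1+o_p(1)\}T_n,\qquad ET_n^2=N^{-1}\operatorname{tr}(\Pi\Sigma_X\Pi\Sigma_Y)=\{1+o(1)\}NV_n^{\mathrm D}.\tag{1}$$

Some results use one of the following covariance conditions. The second implies the first (Proposition 3).

**Assumption 4.** $\sigma^2<\infty$ and $NV_n^{\mathrm D}\to\sigma^2$.

**Assumption 5.** $X$ and $Y$ have spectral densities $f_X\in L^p$ and $f_Y\in L^q$, where $1\le p,q\le\infty$ and $1/p+1/q=1$.

## 3 Asymptotic distribution of the sample correlation

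### 3.1 General ergodic fields

Let $\sigma_\circ^2=\int f_{X^\circ}f_{Y^\circ}\le\sigma^2$ be Bartlett's variance for the deterministic components. It is zero if either field is CPE.

**Theorem 1 (Decomposition).** *Under Assumptions 1–3, suppose that $\sigma^2<\infty$ and put $\tau^2=\sigma^2-\sigma_\circ^2$. Then*
$$T_n=G_n+Z_n+R_n,$$
*where the terms have the following properties.*

*(a) $G_n\xrightarrow{d}\mathcal N(0,\tau^2)$, and $G_n$ is asymptotically independent of $(Z_n,R_n)$. That is, for all real $t,t_1,t_2$,*
$$Ee^{itG_n+it_1Z_n+it_2R_n}-e^{-t^2\tau^2/2}\,Ee^{it_1Z_n+it_2R_n}\to0 .$$

*(b) $Z_n$ is a function of $(X^\circ,Y^\circ)$, and $EZ_n^2\to\sigma_\circ^2$.*

*(c) $ER_n^2=ET_n^2-\sigma^2+o(1)$. Up to an error tending to $0$ in $L^2$, $R_n$ is a sum of $o(N)$ products of a linear functional of $X$ and a linear functional of $Y$.*

The remainder $R_n$ need not be tight. By (a), however, it cannot cancel the Gaussian term.

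**Corollary 1 (Convolution theorem).** *Under the assumptions of Theorem 1, every subsequential limit law of $\sqrt N\hat\rho$ has the form $\mathcal N(0,\tau^2)*\nu$ for a probability measure $\nu$. Moreover, for every $c>0$,*
$$\limsup_n P(\sqrt N|\hat\rho|\le c)\le P(|\mathcal N(0,\tau^2)|\le c).$$

Thus, if one field is CPE, $\hat\rho$ is never asymptotically more concentrated than Bartlett's approximation predicts.

### 3.2 Asymptotic normality and effective sample size methods

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) Under Assumption 4, $\sqrt N\hat\rho\xrightarrow{d}\mathcal N(0,\sigma^2)$ if and only if $T_n(X^\circ,Y^\circ)\xrightarrow{d}\mathcal N(0,\sigma_\circ^2)$. In particular,*
$$\sqrt N\hat\rho\xrightarrow{d}\mathcal N(0,\sigma^2)\tag{2}$$
*whenever $\sigma_\circ^2=0$, and hence whenever $X$ or $Y$ is CPE.*

*(b) If $X$ and $Y$ are Gaussian, $\sigma^2<\infty$ and (2) holds, then Assumption 4 holds.*

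**Remark 1.** Fix two spectral densities and a regularly growing sequence of domains. By Theorem 2, if (2) holds for the Gaussian pair, it holds for every independent pair with these spectra in which one field is ergodic and the other is CPE. Within this class, the Gaussian derivation of the effective sample size loses no generality.

### 3.3 Infinite Bartlett variance

**Theorem 3.** *Under Assumptions 1–3, suppose that $X$ and $Y$ are both CPE and $\sigma^2=\infty$. Then $\sqrt N|\hat\rho|\to\infty$ in probability.*

Theorems 2 and 3, Proposition 3 below and Parseval's identity give a dichotomy.

**Corollary 2.** *Under Assumptions 1–3, let $X$ and $Y$ be CPE with the same autocorrelation $r_k$. If $\sum_kr_k^2<\infty$, then $\sqrt N\hat\rho\xrightarrow{d}\mathcal N(0,\sum_kr_k^2)$. Otherwise $\sqrt N|\hat\rho|\to\infty$ in probability.*

## 4 Conditions for asymptotic normality

### 4.1 Fields with completely positive entropy

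Recall that a field $V$ is $(BL,\theta)$ if there is a sequence $\theta_r\downarrow0$ such that
$$|\operatorname{Cov}(g(V_B),h(V_{B'}))|\le\operatorname{Lip}(g)\operatorname{Lip}(h)\,(|B|\wedge|B'|)\,\theta_r$$
for all finite sets $B,B'$ at distance $r$ and all bounded $g,h$ that are Lipschitz for the $\ell^1$ norm (Bulinski and Shashkin, 2007). We write $\prec$ for the lexicographic order.

**Proposition 2.** *A field is CPE if it is a factor of a strictly stationary, possibly vector-valued field $V$ that satisfies one of the following conditions:*

- *(C1) The $\sigma$-field $\bigcap_r\sigma(V_s:s\prec0,\ \|s\|_\infty\ge r)$ is trivial.*
- *(C2) $V$ is $(BL,\theta)$.*

The sufficiency of a trivial tail is classical. Condition (C1) covers stationary extremal Gibbs fields and strongly mixing time series with any rate. It also covers every factor of an i.i.d. field, and so every factor of a Gaussian field with a spectral density.

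### 4.2 Conditions on the covariances

**Proposition 3.** *Under Assumptions 1–3, Assumption 5 implies Assumption 4. Assumption 5 holds, with $\sigma^2=\sum_k\rho_{xx,k}\rho_{yy,k}$, in each of the following cases:*

- *(S1) Both autocorrelations are square summable.*
- *(S2) One autocorrelation is absolutely summable, and the other field has a spectral density.*

A square-integrable stationary $(BL,\theta)$ field has summable covariances (Qin et al., 2026, Remark 2). So (2) holds when $Y$ is such a field and $X$ is any independent ergodic field with finite variance and a spectral density.

## 5 Variance estimation

Let $\hat X$ and $\hat Y$ be the fields standardized by their sample means and standard deviations. Put $\hat\rho_{xx,k}=|A(k)|^{-1}\sum_{s\in A(k)}\hat X_s\hat X_{s+k}$, define $\hat\rho_{yy,k}$ in the same way, and omit lags with $A(k)=\emptyset$. With $w_m(k)=\prod_i\{1-|k_i|/(m+1)\}_+$, consider
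$$\hat\sigma_1^2=\sum_kw_m(k)\hat\rho_{xx,k}\hat\rho_{yy,k},\qquad
\hat\sigma_2^2=\sum_k\phi_n(k)^2\hat\rho_{xx,k}\hat\rho_{yy,k},\qquad
\hat\sigma_3^2=\sum_k\phi_n(k)\hat\rho_{xx,k}\hat\rho_{yy,k}.$$

The first is the estimator `RFCorr-Indep` of Qin et al. The second is the integral of the product of the two periodograms, so it is nonnegative and has no bandwidth. The third is $N$ times the variance estimate of Clifford et al., with one stratum for each pair of lags $\pm k$.

**Theorem 4.** *Under Assumptions 1–3 and 5, suppose that $X$ or $Y$ is CPE.*

*(a) If $m\to\infty$ and $m|\delta U_n|/N\to0$, then $\hat\sigma_1^2\xrightarrow{p}\sigma^2$.*

*(b) $\hat\sigma_2^2\xrightarrow{p}\sigma^2$.*

*(c) If the $U_n$ are rectangles, then $\hat\sigma_3^2\xrightarrow{p}\sigma^2$.*

*In each case, $\sqrt N\hat\rho/\hat\sigma_j\xrightarrow{d}\mathcal N(0,1)$ provided that $\sigma^2>0$.*

Part (a) includes the rule $m=\lceil N^{1/(d+2)}\rceil$ of Qin et al. whenever $|\delta U_n|=O(N^{1-1/d})$.

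The modified $t$-test compares $\hat\rho\{(\hat M-2)/(1-\hat\rho^2)\}^{1/2}$ with a $t_{\hat M-2}$ quantile, where $\hat M=1+N/\hat\sigma_3^2$. Under (c), with $\sigma^2>0$, we have $\hat M\to\infty$ in probability, and the statistic equals $\sqrt N\hat\rho/\hat\sigma_3+o_p(1)$. The test therefore has its nominal asymptotic level.

## 6 Examples

**Example 1 (Ising models).** Let $X$ and $Y$ be independent plus states of the nearest-neighbor ferromagnetic Ising model in dimension $d\ge2$, with zero external field and arbitrary temperatures. These states are extremal, so they are CPE. Away from the critical temperature, their covariances decay exponentially (Duminil-Copin et al., 2020, and the references there). At the critical temperature, the covariances are square summable exactly when $d\ge5$ (Duminil-Copin and Panis, 2025, Theorem 1.8 and the discussion preceding it).

Hence (2) and Theorem 4 hold unless both models are critical and $d\le4$. In that remaining case, $\sqrt N|\hat\rho|\to\infty$ in probability.

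**Example 2 (The role of independence).** Let $V$ be Herrndorf's series, which is stationary, orthonormal and strongly mixing, but whose normalized sums do not converge to $\mathcal N(0,1)$. For two independent copies of $V$, Theorem 2 gives $\sqrt N\hat\rho\xrightarrow{d}\mathcal N(0,1)$.

Now let $X$ consist of i.i.d. signs independent of $V$, and let $Y_s=X_sV_s$. The pair is strongly mixing and has the same auto- and cross-covariances as before. Yet $\sqrt N\hat\rho=N^{-1/2}\sum_sV_s+o_p(1)$. So independence cannot be replaced by zero cross-correlation.

**Example 3 (The term $Z_n$).** Let
$$X_s=\sqrt2\cos2\pi(u+vs+\alpha s^2),\qquad Y_s=\sqrt2\cos2\pi(u'+v's+\alpha's^2),$$
where $u,v,u',v'$ are independent and uniform on $[0,1]$, $\alpha+\alpha'=\sqrt2$ and $\alpha-\alpha'=\sqrt3$. The pair comes from an ergodic skew shift of zero entropy. Both series are uncorrelated, so $\sigma^2=\sigma_\circ^2=1$.

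On $\{1,\dots,n\}$, the sum $\langle X,Y\rangle$ is the real part of two quadratic exponential sums with leading coefficients $\sqrt2$ and $\sqrt3$. These are $O(\sqrt n)$ uniformly in the other coefficients (Hardy and Littlewood, 1914). Every limit law therefore has variance $1$ and compact support, and none is normal.

**Example 4 (The term $R_n$).** Take Gaussian series with
$$f_X\propto1+\sum_{j\ge2}\frac{4^j}{j^2}\mathbf 1\{0<|\lambda|-j^{-1}<4^{-j}\},\qquad
f_Y\propto1+\sum_{j\ge2}\frac{4^j}{j^2}\mathbf 1\{0<j^{-1}-|\lambda|<4^{-j}\}.$$
The peaks are disjoint, so $\sigma^2<\infty$. At sample size $n=4^j$, the Fejér kernel is at least a constant times $n$ across the $j$th pair of peaks. That pair contributes at least a constant times $4^j/j^4$ to $ET_n^2$, so (2) fails by Theorem 2(b).

## 7 Discussion

For independent ergodic fields with finite Bartlett variance, the normal approximation can fail for two reasons only. Both fields may have deterministic components with overlapping spectral densities, or the finite-sample variance may exceed Bartlett's. The first is excluded once one field is CPE, and the second is a question about covariances. Decay rates for higher-order dependence play no role.

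The results concern the null hypothesis of independence, and Example 2 shows that they do not extend to general pairs. They do give confidence sets for $\beta$ in a regression $Y=\alpha+\beta X+e$ in which $(X,e)$ satisfies the assumptions of Theorem 4, by inverting the test for $X$ and $Y-bX$. They give no rate of convergence and no uniformity over distributions.

Several questions are not settled here. We do not know whether Theorem 3 holds when only one field is CPE, or whether association can replace CPE for fields with square-summable covariances. Theorem 4(c) does not cover nonrectangular domains or strata that pool different lags.

## A Appendix

### A.1 Proofs for Section 2

In this subsection we write $\mathcal P=\mathcal P_Y$.

**Proof of Lemma 2.** Let $\xi$ be a finite-valued real factor with $|\xi_s|\le M$. We first show that for every $\varepsilon>0$ there is $C$ such that
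$$\sum_{s\in B}E\big(E[\xi_s\mid\mathcal G]-\xi_s^\circ\big)^2\le\varepsilon|B|+C\{H(\xi_B\mid\mathcal P)-H(\xi_B\mid\mathcal G)\}\tag{3}$$
for all finite $B$ and all $\sigma$-fields $\mathcal G\supset\mathcal P$.

By Pinsker's inequality, the term indexed by $s$ is at most $2M^2\{H(\xi_s\mid\mathcal P)-H(\xi_s\mid\mathcal G)\}$. Take $m$ from Lemma 1(b) with tolerance $\varepsilon/(2M^2)$, and split $B$ into its residue classes $S$ modulo $m$. Lemma 1(b) and subadditivity of entropy give
$$\sum_{s\in S}\{H(\xi_s\mid\mathcal P)-H(\xi_s\mid\mathcal G)\}\le\frac{\varepsilon|S|}{2M^2}+H(\xi_S\mid\mathcal P)-H(\xi_S\mid\mathcal G).$$
The last difference is a conditional mutual information, so it does not decrease when $S$ is replaced by $B$. Summing over classes proves (3) with $C=2M^2m^d$.

Now choose $\xi$ with $E(V_0-\xi_0)^2\le\varepsilon/4$. Since $V^\circ=0$, we also have $E(V_0-\xi_0^\perp)^2\le\varepsilon/4$. Apply (3) with tolerance $\varepsilon/4$ and $\mathcal G=\mathcal P\vee\sigma(W)$. By the chain rule, the term in braces is at most $\mathrm I(Y;W)$. This proves the bound for $E[V_s\mid\mathcal G]$, and Jensen's inequality gives it for $E[V_s\mid W]$. ∎

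**Proof of Lemma 3.** By truncation and independence, we may assume that $V$ is bounded and $|c_{n,s}|\le b$. Condition on the weights, and let $W$ be the sign of $\langle c_n,V^\perp\rangle$, so that $\mathrm I(Y;W)\le\log 3$. By Lemma 2,
$$E|\langle c_n,V^\perp\rangle|=E\big[W\langle c_n,E[V^\perp\mid W]\rangle\big]\le b\sqrt N\,(\varepsilon N+C\log3)^{1/2}.$$
Divide by $N$, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

There are $L^d$ translates of the standard tiling of $\mathbb Z^d$ by cubes of side $L$. Given one of them, let $B_1,\dots,B_J$ be its cubes contained in $U_n$, in any order, and let $U_n'$ be their union. For fixed $L$, regular growth gives $|U_n\setminus U_n'|=o(N)$.

**Lemma 4 (Martingale approximation).** *Let $V$ and $W_n$ be as in Proposition 1, and let $\varepsilon>0$. There are $M$ and $L_0$ with the following property. For every $L\ge L_0$ and every such tiling, there are $\sigma$-fields*
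$$\mathcal P\vee\sigma(W_n)=\mathcal F_0\subset\dots\subset\mathcal F_J\subset\sigma(Y,W_n)$$
*and variables $D_s$, bounded by $M$ and zero outside $U_n'$, such that $\limsup_nN^{-1}E\|V-D\|^2\le\varepsilon$. For $s\in B_j$, the variable $D_s$ is $\mathcal F_j$-measurable and $E[D_s\mid\mathcal F_{j-1}]=0$.*

**Proof.** Choose a finite-valued factor $\xi$ with $E(V_0-\xi_0^\perp)^2\le\varepsilon/4$. Put $\mathcal F_j=\mathcal F_{j-1}\vee\sigma(\xi_{B_j})$, and put $D_s=\xi_s-E[\xi_s\mid\mathcal F_{j-1}]$ for $s\in B_j$. Apply (3), with tolerance $\varepsilon/8$, to each $B_j$ and $\mathcal G=\mathcal F_{j-1}$. The chain rule gives
$$\sum_{s\in U_n'}E(\xi_s^\perp-D_s)^2\le\frac{\varepsilon N}8+C\{JH(\xi_{B_1}\mid\mathcal P)-H(\xi_{U_n'}\mid\mathcal F_0)\},$$
where $C$ does not depend on $L$. Moreover,
$$H(\xi_{U_n'}\mid\mathcal F_0)\ge H(\xi_{U_n}\mid\mathcal P)-|U_n\setminus U_n'|H(\xi_0)-\mathrm I(Y;W_n)=Nh+o(N),$$
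where $h$ is the limit in Lemma 1(a). The term in braces is thus at most $N\{L^{-d}H(\xi_{B_1}\mid\mathcal P)-h+o(1)\}$. By Lemma 1(a) for cubes, this is eventually below $\varepsilon N/(8C)$ when $L$ is large. The points outside $U_n'$ contribute $o(N)$, and the claim follows. ∎

**Proof of Proposition 1.** Fix $\varepsilon\in(0,1)$, a side $L\ge L_0$ and a tiling, and take $D$ from Lemma 4. The variables $\Delta_j=N^{-1/2}\sum_{s\in B_j}a_sD_s$ are martingale differences for $\sigma(a)\vee\mathcal F_j$. Put
$$S=S_n(a,V),\qquad \tilde S=\sum_j\Delta_j,\qquad \tilde Q=\sum_j\Delta_j^2,\qquad Q=\frac1N\sum_j\Big(\sum_{s\in B_j}a_sV_s\Big)^2 .$$
Write $A\approx B$ if $\limsup_nE|A-B|$ is at most an absolute constant times $K\sqrt\varepsilon$. By (W1) and independence, $\limsup_nE(S-\tilde S)^2\le K\varepsilon$ and $ES^2\le KEV_0^2$. We may scale so that $EV_0^2\le1$. The Cauchy–Schwarz inequality then gives $S^2\approx\tilde S^2$. Applying (W1) within each cube gives $Q\approx\tilde Q$ in the same way.

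Let $E'$ denote expectation given $(a,\mathcal P)$. Lemma 3, applied to $V_sV_{s+k}$ for each lag $\|k\|_\infty<L$, shows that $Q-E'Q\to0$ in $L^1$. Orthogonality of martingale differences gives $E'\tilde Q=E'\tilde S^2$. Hence
$$\tilde Q\approx Q\approx E'S^2 .$$

The right side does not depend on the tiling. So the average $\bar Q$ of $Q$ over the $L^d$ tilings also satisfies $\bar Q\approx E'S^2$. Up to an error tending to $0$ in $L^1$,
$$\bar Q=\sum_{\|k\|_\infty<L}\ \prod_i\Big(1-\frac{|k_i|}L\Big)\frac1N\sum_{s\in A(k)}a_sa_{s+k}V_sV_{s+k}.$$
By (W3), $\bar Q-E[\bar Q\mid a]\to0$ in $L^1$. It follows that $\tilde Q\approx E[S^2\mid a]=v_n$. Also, by (W2),
$$\max_j|\Delta_j|\le c_n:=ML^dN^{-1/2}\max_s|a_s|\xrightarrow{p}0 .$$

Now let $\varepsilon=\varepsilon_n$ tend to $0$ sufficiently slowly. With $\mathcal G_n=\sigma(a)\vee\mathcal F_0$, we obtain
$$c_n+E\big[(S-\tilde S)^2+|\tilde Q-v_n|\ \big|\ \mathcal G_n\big]\xrightarrow{p}0 .$$
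Here $c_n$ and $v_n$ are $\mathcal G_n$-measurable, and $Ev_n\le K$.

The CLT of McLeish (1974) applies to martingale arrays whose increments are bounded by constants tending to $0$ and whose sums of squared increments converge in probability to a constant $v$. It gives the limit $\mathcal N(0,v)$. By a subsequence argument, for fixed $t$ the characteristic function of a martingale is uniformly close to $e^{-t^2v/2}$ when $v$ lies in a bounded set and both the increment bound and $E|\tilde Q-v|$ are small. Applying this conditionally on $\mathcal G_n$ completes the proof. ∎

### A.2 Proofs for Section 3

For $x\in\mathbb R^{U_n}$, let
$$I_x(\lambda)=N^{-1}\Big|\sum_sx_se^{is\cdot\lambda}\Big|^2,\qquad \gamma_x(k)=N^{-1}\sum_{s\in A(k)}x_sx_{s+k}.$$
The numbers $\gamma_x(k)$ are the Fourier coefficients of $I_x$. The function $F_n=I_{\mathbf 1}$ is a probability density bounded by $N$. It is an approximate identity, because its Fourier coefficients satisfy
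$$0\le1-\phi_n(k)\le\|k\|_1|\delta U_n|/N.\tag{4}$$
For an even integrable $h$, let $\Sigma[h]$ be the matrix on $U_n$ with entries $\int e^{i(s-t)\cdot\lambda}h(\lambda)$. If $0\le h\le K$, its eigenvalues lie in $[0,K]$.

We also use the Gaussian channel bound. If $u\in\mathbb R^r$ is a function of $X$ and $\zeta$ is an independent standard Gaussian vector, then
$$\mathrm I(X;u+\eta\zeta)\le\frac r2\log\Big(1+\frac{E\|u\|^2}{r\eta^2}\Big)\le\frac{E\|u\|^2}{2\eta^2}.\tag{5}$$

**Lemma 5.** *Let $V$ be centered and ergodic, with a spectral density bounded by $K$. For every even integrable $h$,*
$$N^{-1}\langle V,\Sigma[h]V\rangle\to\int f_Vh\quad\text{in }L^1 .$$
*If $V'$ is centered, ergodic, independent of $V$ and has a spectral density, then $S_n(V,V')-T_n(V,V')\to0$ in $L^2$ and $ET_n(V,V')^2\to\int f_Vf_{V'}$.*

**Proof.** The quadratic form equals $\int I_Vh$. For trigonometric polynomials $h$, the first claim is the mean ergodic theorem. It extends to integrable $h$ because $EI_V=F_n*f_V\le K$. Taking expectations with $h=f_{V'}$ gives the limit of $ES_n(V,V')^2$. Finally, $S_n-T_n=\sqrt N\,\bar V\bar V'$ has second moment at most $KE\bar V'^2$, which tends to $0$. ∎

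For a symmetric Borel set $\mathcal E$, the *spectral part* of $X$ on $\mathcal E$ is obtained by restricting its spectral representation to $\mathcal E$. It is a real factor of $X$, and parts on disjoint sets are uncorrelated at all lags. Taking a spectral part commutes with conditioning on $\mathcal P_X$, since that conditioning commutes with the shifts. By independence, two terms $T_n(\cdot,\cdot)$ built from factors of $X$ and of $Y$ are orthogonal whenever their first arguments, or their second arguments, are uncorrelated at all lags.

**Proof of Theorem 1.** Let $\mathcal E_K$ be the set $\{f_X\le K,\ f_Y\le K\}$, with a symmetric null set carrying both singular spectra removed. Let $X^K$ and $Y^K$ be the spectral parts on $\mathcal E_K$. Then $T_n(X^K,Y^K)=G_{n,K}+Z_{n,K}$, where
$$G_{n,K}=T_n(X^K,Y^{K\perp})+T_n(X^{K\perp},Y^{K\circ}),\qquad Z_{n,K}=T_n(X^{K\circ},Y^{K\circ}).$$
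Put $\tau_K^2=\int_{\mathcal E_K}(f_Xf_Y-f_{X^\circ}f_{Y^\circ})$, which increases to $\tau^2$.

*Step 1: a conditional CLT for fixed $K$.* Let $(X,W_n^X)$ be independent of $(Y,W_n^Y)$, with $\mathrm I(X;W_n^X)+\mathrm I(Y;W_n^Y)=o(N)$. Let $\mathcal H_n$ be generated by $\mathcal P_X$, $\mathcal P_Y$, $W_n^X$ and $W_n^Y$. We claim that
$$E[e^{itG_{n,K}}\mid\mathcal H_n]\xrightarrow{p}e^{-t^2\tau_K^2/2}.\tag{6}$$

Apply Proposition 1 with $a=X^K$ and $V=Y^{K\perp}$. Condition (W1) holds because the spectral density of $X^K$ is at most $K$. Condition (W2) holds by stationarity, and (W3) is the ergodic theorem for $(X,Y)$. By Lemma 5, the first term of $G_{n,K}$ is therefore asymptotically normal, conditionally on $(X,W_n^X,\mathcal P_Y,W_n^Y)$, with variance $\int_{\mathcal E_K}f_Xf_{Y^\perp}$.

The second term is measurable with respect to this conditioning. Exchanging the roles of the fields and taking $a=Y^{K\circ}$, we find that it is asymptotically normal, conditionally on $(Y,W_n^Y,\mathcal P_X,W_n^X)$, with variance $\int_{\mathcal E_K}f_{X^\perp}f_{Y^\circ}$. Both conditioning $\sigma$-fields contain $\mathcal H_n$, and the variances add to $\tau_K^2$. This proves (6).

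*Step 2: the three terms.* By Lemma 5 and orthogonality, we can choose $K_n\to\infty$ so slowly that $G_n=G_{n,K_n}$ and $Z_n=Z_{n,K_n}$ satisfy $EG_n^2\to\tau^2$ and $EZ_n^2\to\sigma_\circ^2$. This gives (b). Orthogonality also gives $E(G_n-G_{n,K})^2\to\tau^2-\tau_K^2$. So (6) implies
$$E[e^{itG_n}\mid\mathcal H_n]\xrightarrow{p}e^{-t^2\tau^2/2}\tag{7}$$
for every choice of $W_n^X,W_n^Y$ allowed in Step 1.

Write $X'=X^{K_n}$ and $X''=X-X'$, and similarly for $Y$. The remaining term is
$$R_n=T_n(X'',Y)+T_n(X',Y'').$$
The terms $G_n$, $Z_n$ and $R_n$ are orthogonal, which gives the formula for $ER_n^2$.

*Step 3: the rank of $R_n$.* Fix $\delta>0$. Choose a continuous even $\psi$ with values in $[0,1]$ such that $\int\psi\le\delta$ and the integral of $1-\psi$ against the singular spectral measure of $X$ is at most $\delta$. Let $P$ project onto the eigenvectors of $\Sigma[\psi]$ with eigenvalue at least $1/2$. Its rank is at most $2\delta N$, and $\mathrm{Id}-P\le2\Sigma[1-\psi]$. If $\mu''$ is the spectral measure of $X''$, then
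$$N^{-1}E\|X''-PX''\|^2\le2\int F_n*(1-\psi)\,d\mu''\le2\delta+o(1).$$
Here we used that $F_n*\psi\to\psi$ uniformly and that the absolutely continuous part of $\mu''$ has mass tending to $0$.

Thus $\Pi X''$ has mean squared distance at most $\{2\delta+o(1)\}N$ from a deterministic subspace of dimension at most $2\delta N$. Since $\delta$ is arbitrary, its covariance matrix has only $o(N)$ eigenvalues above any fixed positive level. So there are orthogonal projections $P_n$ of rank $o(N)$ such that the covariance matrix of $(\mathrm{Id}-P_n)\Pi X''$ has operator norm $o(1)$. As $E\|Y\|^2=N$,
$$T_n(X'',Y)-N^{-1/2}\langle P_n\Pi X'',P_nY\rangle\to0\quad\text{in }L^2 .$$

The same argument applies to $T_n(X',Y'')$. Hence $R_n-N^{-1/2}u\cdot v\to0$ in $L^2$, where $u,v\in\mathbb R^r$ are linear in $X$ and $Y$ respectively, $1\le r=o(N)$, and $E\|u\|^2,E\|v\|^2\le2N$. This completes (c).

*Step 4: asymptotic independence.* Put $\eta^2=r/N$, $W_n^X=u+\eta\zeta$ and $W_n^Y=v+\eta\zeta'$, with independent standard Gaussian vectors $\zeta,\zeta'$. By (5), each mutual information is at most $(r/2)\log(1+2N^2/r^2)=o(N)$. Moreover,
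$$N^{-1}E(W_n^X\cdot W_n^Y-u\cdot v)^2\le4\eta^2+\eta^4r/N\to0 .$$
So $R_n$ is within $o_p(1)$ of an $\mathcal H_n$-measurable variable. Since $Z_n$ is $\mathcal H_n$-measurable, (7) gives (a). ∎

**Proof of Corollary 1.** By Theorem 1(a), for every $t$,
$$Ee^{itT_n}-e^{-t^2\tau^2/2}Ee^{it(Z_n+R_n)}\to0.\tag{8}$$
If $T_n$ converges along a subsequence, the characteristic functions of $Z_n+R_n$ converge there to a continuous function. Lévy's continuity theorem gives $\nu$.

Let $h$ be an even trapezoid function equal to $1$ on $[-c,c]$, and let $\zeta$ be an independent standard normal variable. The Fourier transform of $h$ is integrable, so (8) gives $Eh(T_n)-Eh(\tau\zeta+Z_n+R_n)\to0$. Since $h$ and the normal law are symmetric and unimodal, $Eh(\tau\zeta+x)\le Eh(\tau\zeta)$ for all $x$. Let $h$ decrease to $\mathbf 1_{[-c,c]}$ and use (1). ∎

**Proof of Theorem 2.** (a) By (1), Assumption 4 and Theorem 1(c), $R_n\to0$ in $L^2$. Conditioning the decomposition on $\mathcal P_X\vee\mathcal P_Y$ gives
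$$T_n(X^\circ,Y^\circ)=Z_n+E[R_n\mid\mathcal P_X\vee\mathcal P_Y]=Z_n+o_p(1).$$
The equivalence follows from (8). If $\sigma_\circ^2=0$, then $Z_n\to0$ in $L^2$.

(b) A singular value decomposition represents $T_n$ as $\sum_j\kappa_j\zeta_j\zeta_j'$ with independent standard normal variables. Hence $ET_n^4\le9(ET_n^2)^2$. By the Paley–Zygmund inequality, tightness implies that $ET_n^2$ is bounded. Then $T_n^2$ is uniformly integrable, so (2) gives $ET_n^2\to\sigma^2$. ∎

**Proof of Theorem 3.** We use a conditionally independent copy, in the manner of Hoeffding (1952). Fix $t\ne0$ and $\eta,b,K>0$. Let $X'$ be the spectral part of $X$ on $\{f_X\le K\}$. Since $X$ has a spectral density, the variance $\delta_K$ of $X''=X-X'$ tends to $0$ as $K\to\infty$.

Put $W=X''+\eta\zeta$ on $U_n$, with independent standard Gaussian noise $\zeta$. By (5), $\mathrm I(X;W)\le N\delta_K/(2\eta^2)$. By Lemma 5,
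$$\limsup_nE\{T_n-S_n(X',Y)-T_n(W,Y)\}^2\le\eta^2 .$$
Draw $X^*$ from the conditional law of $(X'_s)_{s\in U_n}$ given $W$, conditionally independently of everything else, and put $a=X'-X^*$. Conditioning on $(W,Y)$ and using the Cauchy–Schwarz inequality, we get
$$|Ee^{itT_n}|\le|t|\eta+\big(Ee^{itS_n(a,Y)}\big)^{1/2}+o(1)=|t|\eta+\big(Ee^{-t^2v_n/2}\big)^{1/2}+o(1),\tag{9}$$
where $v_n=N^{-1}\langle a,\Sigma_Ya\rangle$. The equality is Proposition 1. It applies because $Y$ is CPE and $X^*$ has the law of $X'$, so that (W1) holds with constant $4K$ and (W2) holds.

Let $\Gamma=\Sigma[f_Y\wedge b]$ and $c_n=N^{-1}\langle X',\Gamma X^*\rangle$. By Lemma 5, with an error tending to $0$ in $L^1$,
$$v_n\ge N^{-1}\langle a,\Gamma a\rangle=2\int_{f_X\le K}f_X(f_Y\wedge b)-2c_n+o(1).$$
Put $W'=(X^*,\operatorname{sign}c_n)$. The data-processing inequality gives $\mathrm I(X;W')\le\mathrm I(X;W)+\log3$. We condition on $W'$, write $X'=X-X''$ and apply Lemma 2 to $X$. For every $\varepsilon>0$, this gives
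$$E|c_n|\le b\big(N^{-1}E\|E[X'\mid W']\|^2\big)^{1/2}\le b\sqrt{\delta_K}+b\{\varepsilon+C\delta_K/\eta^2+o(1)\}^{1/2},$$
where $C$ does not depend on $K$. Hence $\lim_K\limsup_nE|c_n|=0$, and (9) yields
$$\limsup_n|Ee^{itT_n}|\le|t|\eta+\exp\Big\{-\frac{t^2}2\int f_X(f_Y\wedge b)\Big\}.$$
Letting $\eta\to0$ and $b\to\infty$ shows that $Ee^{itT_n}\to0$ for every $t\ne0$. Integration against a standard normal density gives $Ee^{-T_n^2/2}\to0$, which proves the theorem. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 2.** It suffices to prove the following for each finite-valued factor $\xi$ of $V$ and each $\varepsilon>0$. For some $m$,
$$H(\xi_S)\ge|S|\{H(\xi_0)-\varepsilon\}\quad\text{for all finite }S\subset m\mathbb Z^d.\tag{10}$$
Indeed, the entropy rate is then at least $m^{-d}\{H(\xi_0)-\varepsilon\}$.

If $\xi'$ is jointly stationary with $\xi$ and has the same alphabet, replacing $\xi$ by $\xi'$ changes $H(\xi_0)-H(\xi_S)/|S|$ by at most $H(\xi_0\mid\xi_0')+H(\xi_0'\mid\xi_0)$. By Fano's inequality, it is enough to prove (10) for fields $\xi'$ with $P(\xi_0'\ne\xi_0)$ arbitrarily small.

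Under (C1), take $\xi_0'$ to be a function of finitely many $V_u$. After a shift, all these $u$ satisfy $u\preceq0$. Then the variables $\xi_s'$ with $s\in m\mathbb Z^d$ and $s\prec0$ are measurable with respect to
$$\mathcal T_m=\sigma(V_u:u\prec0,\ \|u\|_\infty\ge m-c)$$
for a constant $c$. The chain rule gives $H(\xi_S')\ge|S|H(\xi_0'\mid\mathcal T_m)$. Reverse martingale convergence gives $H(\xi_0'\mid\mathcal T_m)\to H(\xi_0')$.

Under (C2), approximate the point mass at $\xi_0$ in $L^1$ by $g(V_\Lambda)$, where $\Lambda$ is a finite cube and $g$ is a Lipschitz map into the probability simplex. Given $V$, draw the $\xi_s'$ independently from $g(V_{s+\Lambda})$.

Let $m>\operatorname{diam}\Lambda$, let $S\subset m\mathbb Z^d\setminus\{0\}$ be finite, and let $F$ be an event determined by $\xi_S'$. Total variation is subadditive over product measures, and the windows $s+\Lambda$ are disjoint. So $P(F\mid V)$ is a Lipschitz function of $V_{S+\Lambda}$, with a constant that depends only on $g$. Conditional independence and (C2) give
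$$|\operatorname{Cov}(\mathbf 1\{\xi_0'=i\},\mathbf 1_F)|=|\operatorname{Cov}(g_i(V_\Lambda),P(F\mid V))|\le C_g|\Lambda|\,\theta_{m-\operatorname{diam}\Lambda}.$$
Thus $P(\xi_0'=i\mid\xi_S')\to P(\xi_0'=i)$ in $L^1$ as $m\to\infty$, uniformly in $S$. Entropy is uniformly continuous on the simplex, so $H(\xi_0'\mid\xi_S')\to H(\xi_0')$ uniformly in $S$. The chain rule gives (10). ∎

**Proof of Proposition 3.** For a centered field $V$ with a spectral density, Hölder's inequality and $\|F_n\|_q\le N^{1/p}$ give
$$E\bar V^2=N^{-1}\int F_nf_V\le N^{1/p-1}\|f_V\|_p.\tag{11}$$
Let $X'$ be the spectral part of $X$ on $\{f_X\le K\}$, and let $X''=X-X'$. We have
$$ES_n(X'',Y)^2=\int F_n\,(f_{X''}*f_Y)\le\|f_{X''}\|_p\|f_Y\|_q .$$
Together with (11) for both fields, this gives $ET_n(X'',Y)^2\le4\|f_{X''}\|_p\|f_Y\|_q$. The bound tends to $0$ as $K\to\infty$, including when $p=\infty$. Lemma 5 for $(X',Y)$ now gives $ET_n^2\to\sigma^2$, which is Assumption 4 by (1).

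Under (S1), take $p=q=2$ and use Parseval's identity. Under (S2), take the exponents $1$ and $\infty$ and integrate the absolutely convergent Fourier series term by term. ∎

### A.4 Proofs for Section 5

By symmetry, assume that $Y$ is CPE. For $\Lambda\subset\mathbb Z^d$, let $\|w\|_\Lambda$ be the infimum of the total variations of complex measures $\nu$ with $w(k)=\int e^{ik\cdot\theta}d\nu(\theta)$ on $\Lambda$. This norm is submultiplicative, and a positive definite function has norm at most $w(0)$. On a set where $|k_i|\le m$, the function $k_i/m$ has norm at most $1$. Indeed, it agrees there with a triangle wave whose Fourier coefficients have absolute sum $1$.

For a deterministic vector $\alpha$ and a centered field $V$ with a spectral density, the pointwise product $\alpha\Pi V$ satisfies
$$EI_{\alpha\Pi V}\le2I_\alpha*f_V+2I_\alpha E\bar V^2 .$$
Since $\|I_\alpha\|_1=\|\alpha\|^2/N$ and $\|I_\alpha\|_\infty\le\|\alpha\|^2$, the bound (11) gives
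$$\|EI_{\alpha\Pi V}\|_p\le4N^{-1}\|\alpha\|^2\|f_V\|_p.\tag{12}$$

Put $\mathcal B_w(x,y)=\sum_kw(k)\gamma_x(k)\gamma_y(k)$.

**Lemma 6.** *Under the assumptions of Theorem 4, let $w=w_n$ be real weights with $\|w_n\|_{U_n-U_n}$ bounded and $w_n(k)\to c$ for every $k$. Then $\mathcal B_w(\Pi X,\Pi Y)\xrightarrow{p}c\sigma^2$.*

**Proof.** We may take $w$ even. For a representing measure $\nu$, we have $\mathcal B_w(x,y)=\int I_x*I_y\,d\nu$. We use two bounds:
$$|I_x-I_{x'}|\le(I_{x-x'}I_{x+x'})^{1/2},\qquad E(I_x*I_y)(\theta)\le\|EI_x\|_p\|EI_y\|_q .$$
The second holds for independent $x,y$ and any conjugate exponents.

*Step 1: approximation.* Let $X'$ and $X''$ be as in the proof of Proposition 3, and put $x=\Pi X'$. By the two bounds, (12) and the Cauchy–Schwarz inequality, replacing $\Pi X$ by $x$ changes $\mathcal B_w$ by $O(\|f_{X''}\|_p^{1/2})$ in $L^1$.

Next take $D$ from Lemma 4, with $V=Y$, constant $W_n$ and $\varepsilon<1$. We have $\|EI_x\|_\infty\le4K$ and $\|EI_{\Pi Y-D}\|_1\le\varepsilon+o(1)$. So replacing $\Pi Y$ by $D$ changes $\mathcal B_w$ by $O(K\sqrt\varepsilon)+o(1)$ in $L^1$. With $b=w\gamma_x$, it remains to study
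$$\mathcal B_w(x,D)=N^{-1}\sum_{s,t}b(t-s)D_sD_t .$$

*Step 2: pairs in the same cube.* For each $k$, the ergodic theorem gives $b(k)\xrightarrow{p}c\,EX_0'X_k'$. Let $\Gamma$ and $\Gamma_Y$ be the covariance matrices of $X'$ and $Y$ on a cube of side $L$. Since $D$ is bounded, these pairs contribute
$$cN^{-1}\sum_jD_{B_j}\cdot\Gamma D_{B_j}+o_p(1).$$
As $\|\Gamma\|\le K$, replacing $D$ by $Y$ here costs $O(K\sqrt\varepsilon)+o(1)$ in $L^1$. By Lemma 3, the resulting sum converges to $cL^{-d}\operatorname{tr}(\Gamma\Gamma_Y)$. This tends to $c\int f_{X'}f_Y$ as $L\to\infty$.

*Step 3: pairs in different cubes.* These contribute
$$\frac2N\sum_j\sum_{t\in B_j}D_t\sum_{i<j}\sum_{s\in B_i}b(t-s)D_s .$$
Given $X$, use orthogonality of martingale differences first in $j$ and then in $i$. The conditional second moment is at most
$$4M^4L^{2d}N^{-2}\sum_{s,t\in U_n}b(t-s)^2 .$$

Since $w$ is bounded, it suffices to show that the matrix $\Sigma[I_x]$, with entries $\gamma_x(t-s)$, has squared Frobenius norm $o_p(N^2)$. This matrix is positive semidefinite with trace $O_p(N)$. So it suffices that its operator norm is $o_p(N)$.

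Cover $U_n$ by $J'=\{1+o(1)\}N/\ell^d$ disjoint cubes of side $\ell$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Each block is a principal submatrix of the matrix $(\gamma_x(t-s))$ on one cube, and that matrix converges in probability to a matrix of norm at most $K$. Hence $N^{-1}\|\Sigma[I_x]\|\le K\ell^{-d}+o_p(1)$ for every $\ell$, as required.

The lemma follows on letting $n\to\infty$, $L\to\infty$, $\varepsilon\to0$ and $K\to\infty$, in that order. ∎

**Proof of Theorem 4.** Up to sample variances, which tend to $1$, the three estimators equal $\mathcal B_w(\Pi X,\Pi Y)$ with $w=w_m\phi_n^{-2}$, $w=1$ and $w=\phi_n^{-1}$. Part (b) is therefore a case of Lemma 6.

(a) Let $\Lambda=\{k:\|k\|_\infty\le m\}$. Writing $1-e^{ik_i\lambda_i}$ as the integral of its derivative in $\lambda_i$ shows that its norm is at most $\min(2,m|\lambda_i|)$. Hence
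$$\|1-\phi_n\|_\Lambda\le\sum_i\int\min(2,m|\lambda_i|)F_n(\lambda).$$
For $|z|\le\pi$, we have $\min(2,m|z|)^2\le Cm^{-1}\sum_{j=1}^m(1-\cos jz)$ with an absolute constant $C$. By Jensen's inequality and (4), the square of each integral above is at most $Cm|\delta U_n|/N$, which tends to $0$.

A Neumann series gives $\|\phi_n^{-1}\|_\Lambda\le2$ for large $n$. Since $w_m$ is positive definite and supported on $\Lambda$, the weight $w_m\phi_n^{-2}$ has norm at most $4$. It tends to $1$ pointwise, so Lemma 6 applies.

(c) Let $U_n=\prod_i\{1,\dots,n_i\}$, so that $\phi_n(k)=\prod_i(1-|k_i|/n_i)$ and $\min_in_i\to\infty$. For $|z|<1$,
$$\frac1{1-|z|}=\frac{1+|z|}2\sum_\pm\int_0^\infty e^{-u(1\mp z)}\,du .$$
It follows that
$$\phi_n(k)^{-1}=\omega(k)\sum_{\epsilon\in\{\pm1\}^d}\int_{[0,\infty)^d}e_{\epsilon,u}(k)\,du,$$
where
$$\omega(k)=\prod_i\frac{1+|k_i|/n_i}2,\qquad e_{\epsilon,u}(k)=\prod_ie^{-u_i(1-\epsilon_ik_i/n_i)} .$$
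On $U_n-U_n$, the norm of $\omega$ is at most $(3/2)^d$. The norm of $e_{\epsilon,u}$ is at most $1$, by the exponential series. So the part of the integral over $[0,u_0]^d$ satisfies Lemma 6 with $c=(1-e^{-u_0})^d$.

For the remaining part, factor $e_{\epsilon,u}(t-s)=\alpha_s^2\beta_t^2$. In a coordinate with $\epsilon_i=1$, use
$$1-\frac{t_i-s_i}{n_i}=\frac{s_i-1/2}{n_i}+\frac{n_i+1/2-t_i}{n_i},$$
and exchange $s_i$ and $t_i$ when $\epsilon_i=-1$. Comparing sums with integrals gives
$$\|\alpha\|^2,\ \|\beta\|^2\le N\kappa(u),\qquad\kappa(u)=\prod_i\min(1,1/u_i).$$

The numbers $e_{\epsilon,u}(k)^{1/2}\gamma_x(k)$ are the Fourier coefficients of the cross-periodogram of $\alpha x$ and $\beta x$, whose modulus is at most $(I_{\alpha x}+I_{\beta x})/2$. By independence, Hölder's inequality and (12),
$$E\big|\mathcal B_{\omega e_{\epsilon,u}}(\Pi X,\Pi Y)\big|\le16\,(3/2)^d\,\kappa(u)^2\,\|f_X\|_p\|f_Y\|_q .$$
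The function $\kappa^2$ is integrable on $[0,\infty)^d$. So the contribution from outside $[0,u_0]^d$ tends to $0$ in $L^1$ as $u_0\to\infty$, uniformly in $n$. This proves (c).

The final assertion follows from Theorem 2, Proposition 3 and Slutsky's theorem. ∎
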